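\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{The Reset Threshold for Linearly-Realizable MDPs\\ with a Suboptimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much of a simulator does reinforcement learning (RL) need? Suppose that the optimal $Q$-function of a horizon-$H$ problem is linear in $d$ known features, and that every suboptimal action loses at least $\Delta$. An agent that can return to earlier states can then learn from polynomially many samples, while Wang, Wang and Kakade (2021) showed that a purely online agent needs exponentially many. These results leave open how far back, and how often, the agent has to be able to go.

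We answer both questions: going back one step is enough, and the number of resets needed per episode is $H\sqrt d/\Delta$, up to logarithmic factors. Our hardness result shows that an agent with $KH$ resets per episode, of any depth, needs $\exp(\widetilde\Omega(\min\{d/(1+K\Delta)^2,H\}))$ samples. Our algorithm has polynomial sample complexity and only ever repeats its most recent action, at most $\widetilde O(\sqrt d/\Delta)$ times per step. In all but polynomially many episodes it acts optimally and does not reset at all.
\end{abstract}

\section{Introduction}

Whether RL with function approximation is tractable depends both on what the function class can represent and on how the agent may collect data. A particularly clean example of the second dependence arises when the optimal $Q$-function is linear in known features and the suboptimality gap is bounded below. With a generative model, this problem has polynomial sample complexity \citep{du2020good}. In the online setting its sample complexity is exponential \citep{wang2021exponential}.

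Many forms of access lie between these two. \citet{li2021revisiting} showed that the generative model can be replaced by the ability to backtrack to an earlier state of the current trajectory. Their agent may go back by as many as $H$ steps, and it keeps doing so until its estimates are accurate. There is a natural reason to expect that such deep resets are needed. The gap is useful because, once the optimal actions at later steps are known, a complete rollout from $(s,a)$ is an unbiased estimate of $Q^*(s,a)$. To obtain a second rollout, the agent has to return to $s$ from the end of the episode.

We therefore ask for the weakest reset mechanism under which the problem is tractable. Is it enough to undo the last step? If so, do a few attempts per step suffice? To our knowledge, no polynomial algorithm with resets of bounded depth was known for this problem, and no superpolynomial lower bound was known for an agent that can reset at every step. The hard instance of \citet{wang2021exponential} does not decide the matter, since an agent with $O(\log H)$ attempts per step reaches its last level with high probability.

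\begin{table}[tb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Depth of a reset} & \textbf{Resets per episode} & \textbf{Sample complexity}\\
\hline
-- & $0$ & Exponential \citep{wang2021exponential}\\
\hline
Up to $H$ & Unrestricted & Polynomial \citep{li2021revisiting}\\
\hline
Up to $H$ & $Hd^{1/2-\alpha}/\Delta$ & $\exp(\widetilde\Omega(\min\{d^{2\alpha},H\}))$ \textbf{(Theorem~\ref{thm:lower})}\\
\hline
One step & $\widetilde O(H\sqrt d/\Delta)$ & Polynomial \textbf{(Theorem~\ref{thm:upper})}\\
\hline
\end{tabular}
\caption{RL with a linear optimal $Q$-function, gap $\Delta$ and an unrestricted number of actions. In the third row, $\alpha\in(0,1/2]$ is arbitrary.}
\label{tab:results}
\end{table}

\paragraph{Our contributions.}
We determine the reset budget at which the problem becomes tractable, up to logarithmic factors (Table~\ref{tab:results}).

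Our hardness result applies to agents that may jump to any state seen in the current episode. It builds on the leaking complete graph of \citet{wang2021exponential}, which keeps the gap large and hides information behind a small probability of survival. We show that this probability can be pushed down to roughly $\Delta/\sqrt d$ in a single step, and that such a step can be repeated every $\log(1/\Delta)$ levels.

Our algorithm shows that no instance is substantially worse. It repeats an action until it sees a next state that is almost as uncertain as the current one. It does not estimate values by rollouts. Instead, it turns the transitions it has seen, including the discarded ones, into linear constraints on the unknown parameters. Its sample complexity does not depend on the number of states or actions.

\paragraph{Organization.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:pre} defines the protocols and assumptions. The hardness result is in Section~\ref{sec:lower} and the algorithm is in Section~\ref{sec:upper}. Section~\ref{sec:discussion} combines the two and lists open problems. The remaining proofs are in the appendices.

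\section{Related work}\label{sec:related}

\paragraph{Previous hardness results.}
\citet{du2020good} used nearly orthogonal feature vectors to prove exponential lower bounds under approximate realizability. \citet{lattimore2020learning} identified $\sqrt d$ as the factor, up to logarithms, by which misspecification is amplified when the number of queries is polynomial. \citet{weisz2021exponential} obtained an exponential lower bound under exact realizability, even with a generative model, by shrinking the values geometrically along the horizon. \citet{weisz2022tensorplan} reduced the number of actions to a polynomial. These last two constructions have exponentially small gaps.

\citet{wang2021exponential} moved the geometric decay from the values to the transition probabilities, which gives a constant gap in the online setting. Our instance retains their features, their reward offset and their comparison with a reference MDP. It alternates their mechanism with that of \citet{weisz2021exponential}. Lower bounds for other kinds of resets are known in policy learning, where no value function class is given \citep{krishnamurthy2025role,li2026resets}.

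\paragraph{Existing upper bounds.}
Under linear realizability and a gap, polynomial sample complexity is known with a generative model \citep{du2020good}, under a low-variance condition \citep{du2019provably}, and with state revisiting \citep{li2021revisiting}. The last is the result closest to ours. We improve on the access it requires, and make no claim to improve its polynomial.

Several algorithms sample the current state repeatedly in order to estimate Bellman errors. They rely on other assumptions: a linear $V^*$ with a constant number of actions \citep{weisz2021query}, queries to an expert \citep{amortila2022expert}, or coverability \citep{mhammedi2024power}. In our setting, accurate Bellman errors alone do not help (Section~\ref{sec:discussion}).

Our algorithm borrows several standard ideas. Using the gap to certify optimal actions follows \citet{du2019provably} and \citet{li2021revisiting}. Propagating constraints between levels is in the spirit of \citet{wen2017efficient}. Instrumental variables were applied to temporal differences by \citet{bradtke1996linear}, and counting updates by determinant doubling appears in \citet{abbasi2011improved}. Favoring successful outcomes in order to reach rare states is the idea behind splitting methods such as that of \citet{aldous1994winners}.

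\section{Preliminaries}\label{sec:pre}

We write $[N]=\{1,\dots,N\}$, and $\|\cdot\|$ for the Euclidean or operator norm. Logarithms are natural unless a base is shown. A tilde on $O$, $\Omega$ or $\Theta$ hides factors polylogarithmic in the problem parameters.

\subsection{Markov decision processes and resets}

An MDP has a countable state space, a finite action space and a horizon $H$. Each state belongs to one level $h\in[H+1]$, and level $H+1$ consists of a single dummy state. An episode starts at a level-$1$ state $s_1\sim\mu$. Taking action $a$ at a state $s$ of level $h\le H$ produces a reward $r\in[-1,1]$ and a state $s'$ of level $h+1$. We call $(r,s')$ a \emph{draw}. Given the past, its law depends only on $(s,a)$. Sample complexity is the total number of draws.

The optimal value functions vanish at level $H+1$ and satisfy
\[
Q^*(s,a)=\E[r+V^*(s')\mid s,a],\qquad V^*(s)=\max_a Q^*(s,a).
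\]
A policy $\pi$ with value function $V^\pi$ is \emph{$\epsilon$-optimal} if $\E_{s_1\sim\mu}[V^*(s_1)-V^\pi(s_1)]\le\epsilon$. Policies are always evaluated without resets.

\paragraph{The $R$-reset protocol.}
Up to $R$ times in each episode, the agent may jump to any state that it has observed during that episode and continue with any action. The case $R=0$ is online RL.

\paragraph{The $K$-retry protocol.}
After taking $a$ at $s$ and seeing the draw, the agent either keeps it or discards it and takes $a$ at $s$ again. This is allowed at every level $h\le H$. At most $K$ draws may be made per step, the last of them must be kept, and a discarded state cannot be recovered.

A $K$-retry agent is a special case of a $KH$-reset agent. We prove the lower bound for the stronger protocol and the upper bound for the weaker one.

\subsection{Linear $Q^*$ function approximation}

The agent is given a feature map $\phi$ with values in $\R^d$, together with the numbers $B\ge1$ and $\Delta\in(0,1]$ below. We set $\phi=0$ at level $H+1$.

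\begin{assumption}[Realizability]\label{ass:real}
There are $\theta_1^*,\dots,\theta_H^*\in\R^d$ with $Q^*(s,a)=\phi(s,a)^\top\theta^*_h$ for every state $s$ of level $h$ and every action $a$. Moreover, $\|\phi(s,a)\|\le1$, $\|\theta_h^*\|\le B$ and $|Q^*(s,a)|\le1$.
\end{assumption}

\begin{assumption}[Gap]\label{ass:gap}
For every $(s,a)$, the difference $V^*(s)-Q^*(s,a)$ is either $0$ or at least $\Delta$.
\end{assumption}

Thus $\Delta$ is measured relative to the range of $Q^*$.

\section{Hard Instance with Limited Resets}\label{sec:lower}

We begin with the lower bound.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,c_1>0$ with the following property. Let $K\ge1$, $\Delta\le1/64$ and $L=\log_2(1/\Delta)$, and suppose that
\[
\Gamma:=\min\left\{\frac{d}{(1+K\Delta L)^2},\ \frac HL\right\}\ge c_0 .
\]
For every algorithm that follows the $KH$-reset protocol and uses at most $e^{c_1\Gamma}$ samples, there is an MDP satisfying Assumptions~\ref{ass:real} and~\ref{ass:gap}, with $B=\sqrt2$, on which it returns a $0.01$-optimal policy with probability at most $0.1$.
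\end{theorem}

In the hard family, one hidden action $a^*$ is optimal everywhere. The agent learns about it only by playing it or by surviving to level $H$. Values at level $h$ have a scale $b_h$, and the probability of surviving that level is proportional to $b_h/b_{h+1}$. We halve the scale at each level until it is of order $\Delta$, and then restore it to a constant in one step. That step is very hard to survive.

\subsection{Construction of the MDP family}

Set
\[
\gamma=\frac1{6+5000K\Delta L},\qquad m=\left\lfloor e^{\gamma^2(d-1)/4}\right\rfloor .
\]
There are unit vectors $v_1,\dots,v_m\in\R^{d-1}$ with $|\langle v_j,v_a\rangle|\le\gamma$ for all $j\ne a$. Indeed, for normalized random sign vectors, Hoeffding's inequality and a union bound give a failure probability of at most $m(m-1)e^{-\gamma^2(d-1)/2}<1$. For $j\neq a$, define
\[
\kappa(j,a)=1+\frac{\langle v_j,v_a\rangle}{2\gamma}\in\left[\frac12,\frac32\right].
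\]

Let $\ell=\lfloor L\rfloor-4\ge2$, and define the scales
\[
b_h=2^{-2-((h-1)\bmod\ell)} .
\]
The largest scale is $b_1=1/4$, and the smallest is $2^{3-\lfloor L\rfloor}\in[8\Delta,16\Delta)$. We call a level $h<H$ \emph{narrow} if $\ell$ divides $h$. At a narrow level $b_h<16\Delta$ and $b_{h+1}=1/4$. At any other level $h<H$ we have $b_{h+1}=b_h/2$.

The action space is $[m]$. Each level $h\in[H]$ has \emph{live} states $(h,j)$, $j\in[m]$, and one terminal state $f_h$. We write $f_{H+1}$ for the dummy state. The initial state is $(1,1)$. For $a^*\in[m]$, let $\theta^*=(1,v_{a^*})$ and define $\M_{a^*}$ as follows.

\paragraph{Features.}
All members of the family share the feature map
\[
\phi((h,j),a)=
\begin{cases}
b_h\,\kappa(j,a)\,(0,v_a)& a\ne j,\\
(3b_h/8,\mathbf 0)& a=j,
\end{cases}
\qquad\qquad \phi(f_h,a)=0 .
\]

\paragraph{Rewards.}
Call the pair $((h,j),a)$ \emph{ordinary} if $h<H$ and $a\notin\{j,a^*\}$. An ordinary pair has reward $-2\gamma\,\kappa(j,a)\,b_h$. Every other pair $(s,a)$ has reward $\phi(s,a)^\top\theta^*$.

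\paragraph{Transitions.}
An ordinary pair leads to $(h+1,a)$ with probability
\[
p_h(j,a)=2\gamma\,\kappa(j,a)\,\frac{b_h}{b_{h+1}},
\]
and otherwise to $f_{h+1}$. Every other pair at level $h$ leads to $f_{h+1}$. These are valid probabilities, since $p_h(j,a)\le6\gamma\le1$. At a narrow level,
\begin{equation}\label{eq:narrow}
p_h(j,a)\le\bar p:=192\,\gamma\Delta .
\end{equation}

\begin{lemma}[Realizability and gap]\label{lem:real}
In $\M_{a^*}$ we have $Q^*(s,a)=\phi(s,a)^\top\theta^*$ for all $(s,a)$. At each live state of level $h$, action $a^*$ is optimal and every other action loses at least $b_h/8$. In particular, Assumptions~\ref{ass:real} and~\ref{ass:gap} hold with $B=\sqrt2$.
\end{lemma}

\begin{proof}
Let $Q(s,a)=\phi(s,a)^\top\theta^*$ and $V(s)=\max_aQ(s,a)$. At $s=(h,j)$,
\begin{align*}
Q(s,a)&=b_h\kappa(j,a)\langle v_a,v_{a^*}\rangle\le\tfrac32\gamma b_h\le b_h/4 &&\text{if } a\notin\{j,a^*\},\\
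Q(s,j)&=3b_h/8,\\
Q(s,a^*)&=b_h\kappa(j,a^*)\ge b_h/2&&\text{if } j\ne a^* .
\end{align*}
Whether or not $j=a^*$, action $a^*$ maximizes $Q(s,\cdot)$ with a margin of at least $b_h/8\ge\Delta$. For $j\ne a^*$ we get $V((h,j))=b_h\kappa(j,a^*)$. At terminal states, $Q=V=0$.

It remains to check the Bellman equation, which has a unique solution. For a pair that is not ordinary, it holds by the definition of the reward. For an ordinary pair we have $a\ne a^*$, so the reward plus the expected next value is
\[
-2\gamma\kappa(j,a)b_h+p_h(j,a)\,b_{h+1}\,\kappa(a,a^*)
=2\gamma\kappa(j,a)b_h\big(\kappa(a,a^*)-1\big)
=b_h\kappa(j,a)\langle v_a,v_{a^*}\rangle .
\]
This equals $Q((h,j),a)$, so $Q=Q^*$. Finally, $\|\theta^*\|=\sqrt2$, and all features, rewards and values have magnitude at most $3/8$.
\end{proof}

\subsection{The information-theoretic argument}

Let $q=\lfloor(H-1)/\ell\rfloor$ be the number of narrow levels.

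\begin{lemma}\label{lem:info}
Suppose $q\ge1$, and let $a^*$ be uniform on $[m]$. An algorithm that follows the $KH$-reset protocol and uses at most $N$ samples returns a $0.01$-optimal policy for $\M_{a^*}$ with probability at most $Ne^{-q}+(N+1)/m$.
\end{lemma}

\paragraph{Proof sketch.}
To reach a live state at level $H$, the agent must cross all $q$ narrow levels in one episode. After each failed crossing it needs a reset. It can therefore afford $O(KL)$ attempts per narrow level, whereas a crossing takes $\Omega(1/(\gamma\Delta))$ attempts on average. Our choice of $\gamma$ makes success exponentially unlikely. Short of that, the agent sees an MDP that does not depend on $a^*$, until it happens to play $a^*$. Appendix~\ref{app:lower} gives the full proof and deduces Theorem~\ref{thm:lower}.

\section{Upper Bound}\label{sec:upper}

The bound in Theorem~\ref{thm:lower} becomes trivial when $K$ reaches about $\sqrt d/\Delta$. We now show that at this point every instance can be learned, using retries alone.

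\subsection{Confidence sets and resolved states}

Let $\bar d=2d+1$. For $\theta=(\theta_1,\dots,\theta_H)$, set $\theta_{H+1}=0$ and
\[
\xi_h(\theta)=(\theta_h,\theta_{h+1},1)\in\R^{\bar d}.
\]
The algorithm maintains positive definite matrices $\Sigma_1,\dots,\Sigma_H$, each initialized to $I/(3B^2)$. For an integer $J$ chosen below, they define the compact convex set
\[
\mathcal C=\left\{\theta:\ \xi_h(\theta)^\top\Sigma_h\,\xi_h(\theta)\le J\ \text{ for all }h\in[H]\right\}.
\]
If $\mathcal C$ ever becomes empty, the algorithm acts arbitrarily from then on. Otherwise it fixes some $\hat\theta\in\mathcal C$. The \emph{width} of a pair at level $h$ is
\[
w(s,a)=\max_{\theta,\theta'\in\mathcal C}\phi(s,a)^\top(\theta_h-\theta'_h).
\]
A state is \emph{resolved} if $w(s,a)<\Delta/2$ for all $a$. Breaking ties in a fixed way, define the current policy and the \emph{score} of a state by
\[
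\pi(s)=\begin{cases}
\arg\max_a\phi(s,a)^\top\hat\theta_h& s\text{ resolved},\\
\arg\max_a w(s,a)& s\text{ unresolved},
\end{cases}
\qquad\quad x(s)=\min\{w(s,\pi(s)),\Delta/2\}.
\]
Unresolved states have score $\Delta/2$. The dummy state is resolved and has score $0$.

\begin{lemma}\label{lem:resolved}
If $\theta^*=(\theta^*_1,\dots,\theta^*_H)\in\mathcal C$ and $s$ is resolved, then $\pi(s)$ is optimal at $s$.
\end{lemma}

\begin{proof}
At $s$, the predictions of $\hat\theta$ have error less than $\Delta/2$. The greedy action therefore loses less than $\Delta$, and by Assumption~\ref{ass:gap} it loses nothing.
\end{proof}

With a draw $(r,s')$ at $(s,\pi(s))$ we associate an indicator, a \emph{drop} and a vector:
\begin{equation}\label{eq:draw}
\begin{gathered}
U=\mathbf 1\{s'\text{ is unresolved}\},\qquad D=x(s)-(1-U)\,x(s'),\\
\psi=\big(\phi(s,\pi(s)),\ -(1-U)\,\phi(s',\pi(s')),\ -r\big)\in\R^{\bar d}.
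\end{gathered}
\end{equation}

\subsection{The retry algorithm}

\paragraph{Overview.}
When the next state is resolved, its optimal action is known, and $\psi^\top\xi_h(\theta^*)$ is an ordinary temporal difference. The Bellman equation is therefore linear in the unknown parameter, up to a bias caused by the draws with $U=1$. A draw with a positive drop, on the other hand, exhibits two members of $\mathcal C$ whose temporal differences disagree. We will be able to shrink $\mathcal C$ whenever the total drop exceeds the total bias by a factor of about $\sqrt d$.

Retries produce such data. Starting from an unresolved state, the score has to fall from $\Delta/2$ to $0$ by the end of the episode. The agent resists each fall by discarding draws whose drop exceeds a slowly growing tolerance. Before it accepts a sizable drop, it has seen many comparable ones. A fall of $\Delta/2$ along the kept trajectory thus yields a total drop of order $K\Delta$, up to a logarithm, over all draws.

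One difficulty remains. The agent may meet up to $H$ unresolved states along the way, and each contributes bias. We give the draws multiplicative weights that restart at every unresolved state. This reduces the cost from a factor of $H$ to a factor of $\log H$.

\paragraph{Parameters.}
For a failure probability $\delta\in(0,1)$ and a large universal constant $C$, set
\begin{gather*}
\iota=\log\frac{4dHB\log(e/\delta)}{\Delta},\qquad J=\lceil Cd\iota\rceil,\qquad \rho=2\sqrt J,\\
k=\left\lceil\frac{8\rho\log(2H)}{\Delta}\right\rceil,\qquad K=1+\lceil2k\log(2H)\rceil,\qquad t_i=\frac{\Delta}{4H}\left(1+\frac1k\right)^{i-1},\\
\lambda=\log\frac{2H^2J}{\delta},\qquad n=\lceil72H^2K\bar d\lambda\rceil,\qquad \nu=\sqrt{18nK\lambda}.
\end{gather*}
We will use two consequences of these choices:
\begin{equation}\label{eq:params}
\nu\sqrt{\bar d}\le\frac n{2H},\qquad\qquad 2^J>(1+3B^2JnK)^{\bar d}.
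\end{equation}
The first follows from the definition of $n$. For the second, $nK$ is bounded by a fixed polynomial in $J$, $d$, $H$, $1/\Delta$ and $\log(e/\delta)$. The logarithm of the right side is therefore $O(d(\iota+\log C))$, which is less than $J\log2$ when $C$ is large.

\begin{algorithm}[t]
\caption{Probe}
\label{alg:probe}
\begin{algorithmic}[1]
\REQUIRE the current state $s$, which is unresolved
\STATE $W\gets1$
\WHILE{the level $h$ of $s$ is at most $H$}
\STATE Choose $\theta,\theta'\in\mathcal C$ attaining $w(s,\pi(s))$, and set $g\gets\Sigma_h^{1/2}(\xi_h(\theta)-\xi_h(\theta'))/\rho$
\FOR{$i=1,2,\dots$}
\STATE Take $\pi(s)$ at $s$, observe $(r,s')$, and compute $U,D,\psi$ by \eqref{eq:draw}
\STATE Append the record $(c,g,\psi,U,D)$ to the list $\mathcal D_h$, where $c=W/(2H)$
\STATE Set $W\gets1$ if $U=1$, and $W\gets W(1+D/\rho)$ otherwise
\STATE If $W\ge2H$, keep the draw and \textbf{return} \label{line:stop}
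\STATE If $x(s')\ge x(s)-t_i$, keep the draw, set $s\gets s'$ and \textbf{break}; otherwise discard the draw
\ENDFOR
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\paragraph{The algorithm.}
In each episode, the agent follows $\pi$ without retries for as long as it sees resolved states. If it meets an unresolved state, it runs Algorithm~\ref{alg:probe} once and then finishes the episode arbitrarily.

A \emph{batch} consists of $n$ probes, and $\mathcal C$ and $\pi$ stay fixed during a batch. At its end, the agent computes for each level
\[
Z_h=\sum_{\mathcal D_h}c\,g\psi^\top,\qquad
G_h=\frac{\nu}{\sqrt{\bar d}}\,I+\sum_{\mathcal D_h}c\,U\,gg^\top,\qquad
u_h=\nu\sqrt{\bar d}+\sum_{\mathcal D_h}c\,U .
\]
It selects one level $h$ maximizing $\tr(Z_h\Sigma_h^{-1/2})-u_h$, and updates
\begin{equation}\label{eq:update}
\Sigma_h\gets\Sigma_h+F_h,\qquad\text{where } F_h=Z_h^\top G_h^{-1}Z_h/u_h .
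\end{equation}
It then empties all the lists and starts a new batch.

\subsection{Analysis}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:real} and~\ref{ass:gap} hold. The algorithm follows the $K$-retry protocol with
\[
K=O\left(\frac{\sqrt{d\iota}\,\log^2(2H)}{\Delta}\right).
\]
With probability at least $1-\delta$, over an infinite run, all but $HJn=\widetilde O(d^{5/2}H^3/\Delta)$ episodes use no retries and contain only optimal actions. Moreover, for any $\epsilon\in(0,1)$, the algorithm can be stopped so that, with probability at least $1-2\delta$, it returns an $\epsilon$-optimal policy after $\poly(d,H,1/\Delta,1/\epsilon,\log(2B),\log(e/\delta))$ samples.
\end{theorem}

The proof, in Appendix~\ref{app:upper}, has three steps. First, in every probe the weighted drop exceeds $\rho$ times the weighted number of unresolved draws. This holds for every sequence of outcomes. Second, that inequality forces each update \eqref{eq:update} to double a determinant. Third, with high probability each update increases the quadratic form at $\theta^*$ by at most one, so $\theta^*$ stays in $\mathcal C$.

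\section{Discussion}\label{sec:discussion}

\paragraph{The reset threshold.}
Fix a constant $\beta\ge1$, and let $d$ grow with $d^{1/\beta}\le H\le d^\beta$, $d^{-\beta}\le\Delta\le1/64$ and $\sqrt2\le B\le d^\beta$. By Theorem~\ref{thm:lower}, polynomial sample complexity requires $d/(1+K\Delta L)^2=O(\log d)$. Together with Theorem~\ref{thm:upper}, this shows that
\[
\Omega\left(\frac{H\sqrt d}{\Delta\log^{3/2}d}\right)\text{ resets per episode are necessary, and }\
O\left(\frac{H\sqrt d\,\log^{5/2}d}{\Delta}\right)\text{ are sufficient.}
\]
The first bound lets the agent go back arbitrarily far, change its action, and distribute its resets over the levels as it likes. The second uses none of these freedoms. They can therefore move the threshold by logarithmic factors only.

\paragraph{Why resets help.}
A reset lets the agent measure a transition more accurately, and it also lets the agent choose which outcome to continue from. Theorem~\ref{thm:lower} remains true if every draw comes with the exact reward and transition law of the pair that was played. The proof is unchanged, because the two MDPs compared in Appendix~\ref{app:lower} have identical laws at all pairs played before their runs separate. So even perfect measurement does not lower the threshold. The agent needs the ability to choose among outcomes.

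\paragraph{Connecting Theorem~\ref{thm:lower} and Theorem~\ref{thm:upper}.}
An agent with $K$ attempts cannot reliably follow an event whose probability is much smaller than $1/K$. Such events act like a misspecification of order $1/K$ in an otherwise linear Bellman equation. Extrapolation amplifies misspecification by about $\sqrt d$, and optimal actions can be identified when the result is below $\Delta$. This is the intuition for the condition $\sqrt d/K\lesssim\Delta$ in both theorems.

\paragraph{Open problems.}
Below the threshold, we do not know whether the exponent $d/(1+K\Delta)^2$ is optimal. Our hard instance has superpolynomially many actions, so the threshold for small action spaces may be lower. We have also not determined the optimal total number of resets over all episodes. Finally, our guarantee concerns samples only. A direct implementation solves a convex program for each action, and it would be useful to replace this by a linear optimization oracle over the actions.

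\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:info}]
Define a reference MDP $\M_0$ with the same states, actions and features. In $\M_0$, every pair $((h,j),a)$ with $h<H$ and $a\ne j$ has the reward and transitions of an ordinary pair. All other pairs lead to the next terminal state. Their reward is $3b_h/8$ for the pairs $((h,j),j)$, and $0$ otherwise. Thus $\M_0$ does not depend on $a^*$. It differs from $\M_{a^*}$ only at pairs whose action is $a^*$ or whose state is a live state of level $H$. We may assume that the algorithm halts after at most $N$ samples on $\M_0$ as well.

\paragraph{Reaching the last level.}
Consider one episode in $\M_0$, conditionally on all earlier ones. Call a draw at a live state of a narrow level an \emph{attempt}, and call it \emph{successful} if the next state is live. By \eqref{eq:narrow}, each attempt succeeds with probability at most $\bar p$ given the past.

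Reaching a live state of level $H$ takes at least $q$ successful attempts. A failed attempt leaves the agent in a terminal state, so it must reset before it can make another. Hence, with $R=\lfloor KH\rfloor$, at least $q$ of the first $R+q$ attempts must succeed. We have $H\le(q+1)\ell\le2qL$, and so $(R+q)/q\le3KL$. A union bound over the positions of the successes shows that this event has probability at most
\[
\binom{R+q}{q}\bar p^{\,q}\le\left(\frac{e(R+q)\,\bar p}{q}\right)^q\le(576\,e\,K\Delta L\,\gamma)^q\le\left(\frac{576\,e}{5000}\right)^q\le e^{-q}.
\]
At most $N$ episodes contain a draw. Therefore the run on $\M_0$ reaches a live state of level $H$ with probability at most $Ne^{-q}$.

\paragraph{Guessing the hidden action.}
Let $\mathcal G$ consist of the actions played in the run on $\M_0$, together with any action to which the returned policy gives probability greater than $1/2$ at the initial state. Then $|\mathcal G|\le N+1$, and $\mathcal G$ is independent of $a^*$. Hence $\Pr[a^*\in\mathcal G]\le(N+1)/m$.

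\paragraph{Coupling.}
Run the algorithm on $\M_0$ and $\M_{a^*}$ with the same internal randomness, and with the same outcomes at pairs where the two MDPs agree. Suppose that $a^*\notin\mathcal G$ and that the run on $\M_0$ reaches no live state of level $H$. Then the two runs coincide, and the returned policy plays $a^*$ at the initial state with probability at most $1/2$. By Lemma~\ref{lem:real}, it loses at least $\frac12\cdot\frac{b_1}8=\frac1{64}>0.01$ in $\M_{a^*}$. Adding the two probabilities above proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $q\ge H/L-1$ and $\gamma\ge1/(5000(1+K\Delta L))$. For a small universal $c_1$ and a large universal $c_0$, it follows that $\min\{q,\log m\}\ge2c_1\Gamma$ whenever $\Gamma\ge c_0$. With $N\le e^{c_1\Gamma}$, the bound of Lemma~\ref{lem:info} is at most $3e^{-c_1\Gamma}$. This is at most $0.1$ after increasing $c_0$. Since the bound holds on average over $a^*$, it holds for some $a^*$. By Lemma~\ref{lem:real}, the MDP $\M_{a^*}$ satisfies both assumptions.
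\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Every record satisfies
\begin{equation}\label{eq:bounds}
|D|\le\Delta/2,\qquad 0<c\le1,\qquad \|g\|\le1,\qquad \|\psi\|\le\sqrt3 .
\end{equation}
For $c$, note that $|D|/\rho\le1/4$ keeps $W$ positive, and that a probe stops as soon as $W\ge2H$. For $g$, note that $\|\Sigma_h^{1/2}\xi_h(\theta)\|\le\sqrt J=\rho/2$ for all $\theta\in\mathcal C$. Both $c$ and $g$ are determined before the corresponding draw is made.

\begin{lemma}[A single probe]\label{lem:probe}
For every sequence of outcomes, a probe makes at most $K$ draws per step and returns at Line~\ref{line:stop}. Its records satisfy
\[
\sum c\left(\frac D\rho-U\right)\ge\frac12 .
\]
\end{lemma}

\begin{proof}
Since $\log(1+1/k)\ge1/(2k)$, we have $t_K\ge\frac{\Delta}{4H}\cdot2H=\Delta/2$. Scores lie in $[0,\Delta/2]$, so a $K$-th draw is always kept. A draw with $U=1$ is also always kept, because then $x(s')=\Delta/2\ge x(s)$.

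\paragraph{The probe returns at Line~\ref{line:stop}.}
Suppose instead that it reaches level $H+1$ with $W<2H$ throughout. Consider the last unresolved state on its kept trajectory. On arrival there, $W=1$ and the score is $\Delta/2$. All later draws have $U=0$, and hence $D=x(s)-x(s')$.

Fix one step from that point on. Suppose that its $i$-th draw is kept and has drop $D$, so that $D\le t_i$. We claim that this step increases $\log W$ by at least
\begin{equation}\label{eq:step}
\frac{k}{2\rho}\,(D-t_1).
\end{equation}
For $j<i$, the $j$-th draw was discarded, so its drop exceeds $t_j$. Since $\log(1+y)\ge y/2$ on $[0,1]$, the discarded draws together contribute at least
\[
\frac1{2\rho}\sum_{j<i}t_j=\frac k{2\rho}\,(t_i-t_1)\ge0 .
\]
If $D\ge0$, the kept draw contributes a nonnegative amount, and \eqref{eq:step} follows from $t_i\ge D$. If $D<0$, we use $\log(1+y)\ge2y$ on $[-1/2,0]$ and $k\ge4$. The kept draw then contributes at least $2D/\rho\ge kD/(2\rho)$, and \eqref{eq:step} follows again.

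There are at most $H$ such steps. Their kept drops sum to $\Delta/2$, because the final score is $0$. At the end, therefore,
\[
\log W\ge\frac k{2\rho}\left(\frac\Delta2-Ht_1\right)=\frac{k\Delta}{8\rho}\ge\log(2H),
\]
which is a contradiction.

\paragraph{The weighted sum.}
Let $W$ and $W'$ be the values before and after a draw. If $U=0$, then $WD/\rho=W'-W$. If $U=1$, then $D=x(s)\ge0$ and $W'=1$. In both cases,
\[
W\left(\frac D\rho-U\right)\ge W'-W-U .
\]
At most $H-1$ draws have $U=1$, since each of them is kept and the dummy state is resolved. Summing over the probe gives $\sum W(D/\rho-U)\ge2H-1-(H-1)=H$. Dividing by $2H$ completes the proof.
\end{proof}

\begin{lemma}[Progress]\label{lem:progress}
Each update \eqref{eq:update} at least doubles $\det\Sigma_h$. Consequently, each level is updated at most $J-1$ times.
\end{lemma}

\begin{proof}
Consider a record at level $h$, and let $\theta,\theta'$ be the pair used to define $g$. The last coordinate of $\xi_h(\theta)-\xi_h(\theta')$ is zero, so
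\begin{align*}
\rho\,\psi^\top\Sigma_h^{-1/2}g
&=w(s,\pi(s))-(1-U)\,\phi(s',\pi(s'))^\top(\theta_{h+1}-\theta'_{h+1})\\
&\ge x(s)-(1-U)\,w(s',\pi(s'))=D .
\end{align*}
The last equality holds because $x(s')=w(s',\pi(s'))$ at resolved states. Hence $\tr(Z_h\Sigma_h^{-1/2})\ge\sum_{\mathcal D_h}cD/\rho$. Applying Lemma~\ref{lem:probe} to the $n$ probes of the batch, and then \eqref{eq:params}, we obtain
\[
\sum_{h=1}^H\left(\tr(Z_h\Sigma_h^{-1/2})-u_h\right)\ge\frac n2-H\nu\sqrt{\bar d}\ge0 .
\]
So the selected level has $\tr(Z_h\Sigma_h^{-1/2})\ge u_h>0$. Also, $\tr\,G_h\le u_h$ because $\|g\|\le1$. The Cauchy--Schwarz inequality for the Frobenius inner product gives
\[
u_h^2\le\big(\tr(Z_h\Sigma_h^{-1/2})\big)^2\le\tr(G_h)\,\big\|G_h^{-1/2}Z_h\Sigma_h^{-1/2}\big\|_F^2\le u_h^2\,\tr(\Sigma_h^{-1}F_h).
\]
Since $F_h$ is positive semidefinite,
\[
\det(\Sigma_h+F_h)\ge\big(1+\tr(\Sigma_h^{-1}F_h)\big)\det\Sigma_h\ge2\det\Sigma_h .
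\]

Each list has at most $nK$ records, so $\|Z_h\|\le\sqrt3\,nK$ by \eqref{eq:bounds}. Using $\|G_h^{-1}\|\le\sqrt{\bar d}/\nu$ and $u_h\ge\nu\sqrt{\bar d}$, we get $\|F_h\|\le3(nK)^2/\nu^2\le nK$. After $J$ updates of one level, its determinant would have grown by a factor of at least $2^J$ and at most $(1+3B^2JnK)^{\bar d}$. This contradicts \eqref{eq:params}.
\end{proof}

The last lemma uses the following inequality, which is the Euclidean case of \citet[Theorem~3.5]{pinelis1994optimum}. If $X_1,\dots,X_N$ are vector-valued martingale differences with $\|X_i\|\le b$ almost surely, then for all $y>0$,
\begin{equation}\label{eq:pinelis}
\Pr\left[\Big\|\sum_{i=1}^NX_i\Big\|\ge y\right]\le2\exp\left(-\frac{y^2}{2Nb^2}\right).
\end{equation}

\begin{lemma}[Validity]\label{lem:valid}
With probability at least $1-\delta$, we have $\theta^*\in\mathcal C$ throughout the run.
\end{lemma}

\begin{proof}
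For each record, let $\eta=Q^*(s,\pi(s))-r-V^*(s')$. Then $|\eta|\le3$, and $\eta$ has mean zero given everything before the draw. Every draw of a probe is recorded, whether it is kept or discarded, and $c$ and $g$ are fixed beforehand. For a given batch and level, the vectors $cg\eta$ are therefore martingale differences of norm at most $3$. We pad this sequence with zeros to length $nK$.

By Lemma~\ref{lem:progress}, at most $H(J-1)+1\le HJ$ batches are started. By \eqref{eq:pinelis} and a union bound, with probability at least $1-2H^2Je^{-\lambda}=1-\delta$,
\begin{equation}\label{eq:noise}
\Big\|\sum_{\mathcal D_h}cg\eta\Big\|\le\nu\qquad\text{for every completed batch and every level }h.
\end{equation}
We assume \eqref{eq:noise} and write $\xi_h^*=\xi_h(\theta^*)$.

Suppose that $\theta^*\in\mathcal C$ during some completed batch. By Lemma~\ref{lem:resolved}, each of its records at level $h$ satisfies
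\[
\psi^\top\xi_h^*=Q^*(s,\pi(s))-(1-U)V^*(s')-r=\eta+UV^*(s').
\]
For any $v\in\R^{\bar d}$, we use $|V^*|\le1$ and then the Cauchy--Schwarz inequality to get
\[
|v^\top Z_h\xi_h^*|\le\nu\|v\|+\sum_{\mathcal D_h}cU\,|v^\top g|
\le\Big(\nu\sqrt{\bar d}+\sum_{\mathcal D_h}cU\Big)^{1/2}\Big(\frac{\nu\|v\|^2}{\sqrt{\bar d}}+\sum_{\mathcal D_h}cU(v^\top g)^2\Big)^{1/2}.
\]
The right side equals $(u_h\,v^\top G_hv)^{1/2}$. Taking $v=G_h^{-1}Z_h\xi_h^*$ yields $(\xi_h^*)^\top F_h\,\xi_h^*\le1$.

Initially, $(\xi^*_h)^\top\Sigma_h\xi^*_h\le(2B^2+1)/(3B^2)\le1$. As long as $\theta^*\in\mathcal C$, each update adds at most one to this quantity. Each level has at most $J-1$ updates. By induction over the batches, the quantity never exceeds $J$, and so $\theta^*$ never leaves $\mathcal C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:probe}, the algorithm follows the $K$-retry protocol. By Lemma~\ref{lem:progress}, at most $H(J-1)$ batches are completed, so there are fewer than $HJn$ probes. The stated bounds on $K$ and $HJn$ follow from the choice of parameters. On the event of Lemma~\ref{lem:valid}, an episode without a probe uses no retries and visits only resolved states. By Lemma~\ref{lem:resolved}, all its actions are optimal.

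For the last claim, let $T=\lceil(2H/\epsilon)\log(HJn/\delta)\rceil$. Stop and return $\pi$ as soon as $T$ consecutive episodes pass without a probe. On the event of Lemma~\ref{lem:valid}, this takes at most $HJnT$ episodes, each with at most $HK$ samples.

A sequence of probe-free episodes begins either at the start of the run or just after a probe. There are at most $HJn$ such starting times, and $\pi$ is fixed from each of them until the next probe. Let $p$ be the probability that an episode under $\pi$, without retries, meets an unresolved state. If $p>\epsilon/(2H)$ at a starting time, then the next $T$ episodes are all probe-free with conditional probability at most $e^{-pT}\le\delta/(HJn)$.

Therefore, with probability at least $1-2\delta$, the returned policy has $p\le\epsilon/(2H)$ and is optimal at every resolved state. Each action loses at most $2$, so
\[
\E_{s_1\sim\mu}[V^*(s_1)-V^\pi(s_1)]=\E_\pi\left[\sum_{h=1}^H\big(V^*(s_h)-Q^*(s_h,\pi(s_h))\big)\right]\le2Hp\le\epsilon .\qedhere
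\]
\end{proof}

\end{document}
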